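\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathds{1}}
\newcommand{\flin}{f^{\mathrm{lin}}}
\newcommand{\fint}{f^{\mathrm{int}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Why Does My ReLU Network\\Converge to This Minimizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Why Does My ReLU Network Converge to This Minimizer?}
\institute{}
\maketitle

\begin{abstract}
Gradient descent on a wide ReLU network selects one of many interpolating
solutions. Nonnenmacher, Reeb and Steinwart describe it, up to an error
$O(1/\sqrt m)$ in the width $m$, as a kernel interpolator plus a term
inherited from the initialization. We give a short, self-contained proof of
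this theorem for any depth, discrete steps and polynomial width, and correct
the coefficient of the biases in its formula. No linearization theorem is
quoted. We show that training stays in a thin tube around the span of the
initial features, and read off the minimizer from an almost conserved
quantity. The argument extends to adaptive training, where a preconditioner
that depends on the initialization can slow the rate to $m^{-1/6}$.
\keywords{Overparameterization \and Neural Tangent Kernel \and ReLU.}
\end{abstract}

\section{Introduction}

An overparameterized neural network (NN) can fit its training data in many
ways, and its test error depends on which fit the optimizer finds. For
gradient descent (GD) on wide ReLU-NNs, Nonnenmacher, Reeb and Steinwart give
an explicit formula for this fit \cite[Thm.~1]{nrs}. Their test error bounds
are derived from it, and their result on adaptive training generalizes it.

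Their proof solves the dynamics of the linearized NN and then quotes a lemma,
attributed to \cite{lee,als}, by which the NN stays within $O(1/\sqrt m)$ of
its linearization. That lemma contains the difficulty. Moreover, the proof in
\cite{lee} needs an activation with Lipschitz derivative, while the long
perturbation analysis of deep ReLU-NNs in \cite{als} yields the rate
$m^{-1/6}$, up to logarithms.

Both works control the NN on a ball around the initialization. We use a much
smaller convex set, a tube of thickness about $m^{-1/4}$ around the span of
the $N$ training features. Along these $N$ directions every hidden neuron
initially moves at a speed of order $m^{-1/2}$. This is easy to see, since
its velocity is a linear function of the Gaussian output weights.

The paper contains three results:
\begin{itemize}
\item The tangent kernel changes by only $O(1/\sqrt m)$ on the tube. One
self-bounding inequality controls the activation changes in all layers at
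once (Sect.~\ref{sec:background}).
\item The theorem of \cite{nrs} follows, with no logarithmic loss, and without
solving the linearized dynamics or comparing two trajectories
(Sect.~\ref{sec:init}).
\item The same argument linearizes adaptive training, and an example shows
when the rate deteriorates (Sect.~\ref{sec:adaptive}).
\end{itemize}
App.~\ref{app:proofs} is the entire proof of the main theorem. It quotes only
the norm bound for a Gaussian matrix and two bivariate Gaussian integrals.

\section{Background}\label{sec:background}

Fix training inputs $X=(x_1,\dots,x_N)$ and a test input $x_0$ in the unit
ball of $\RR^d$, and labels $Y\in\RR^N$. An \emph{input} is one of
$x_0,\dots,x_N$. Functions are applied to $X$ row by row, and $\|\cdot\|$ is
the Euclidean or operator norm.

The NN has $L\ge2$ layers, hidden width $m$, activation $a(h)=\max\{h,0\}$,
parameters $\theta=(W^l,b^l)_{l\le L}$, and scalar output $f_\theta(x)=h^L$,
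where
\begin{equation}\label{eq:nn}
z^0=x,\qquad h^l=\sigma\big(W^lz^{l-1}+\beta b^l\big),\qquad
z^l=a(h^l)/\sqrt m .
\end{equation}
This is the NTK parametrization of \cite{jacot,lee}.\footnote{A factor
$d^{-1/2}$ in the first layer can be absorbed into the inputs. Eq.~(1) of
\cite{nrs} is printed with the width of layer $l$ in place of that of layer
$l-1$. Without biases this is the same function of $\theta$ as (\ref{eq:nn}).
With trained biases it would make $\|\nabla_{b^{L-1}}f\|^2$ of order $m$, so
that the limit kernel assumed in \cite{nrs} would not exist.}
In the \emph{standard normal initialization}, $\beta=1$ and the entries of
$\theta_0$ are independent $\mathcal N(0,1)$ variables. In this case put
$\nu=\rho=1$. We also allow the biases to start at zero, either trained
($\beta=1$) or absent ($\beta=0$). Then put $\nu=0$ and
$\rho=\min_{0\le j\le N}\|x_j\|$, and assume $\rho>0$.

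A subscript $\theta$ indicates the parameters at which a quantity is
evaluated, and \emph{no subscript means $\theta_0$}. Derivatives are those of
backpropagation, with $a'(0)$ fixed as $0$ or $1$. Thus, with
$S^l_\theta=\operatorname{diag}a'(h^l_\theta)$, the Jacobian $J^l_\theta$ of
$h^l_\theta$ acts on a direction $v=(V^l,v^l)_l$ by
$J^1_\theta v=\sigma(V^1x+\beta v^1)$ and
\begin{equation}\label{eq:rec}
J^{l+1}_\theta v=\sigma\big(V^{l+1}z^l_\theta+\beta v^{l+1}\big)
+\frac{\sigma}{\sqrt m}\,W^{l+1}_\theta S^l_\theta J^l_\theta v .
\end{equation}
A locally Lipschitz function of one variable has derivative zero almost
everywhere on its zero set. Hence the chain rule holds almost everywhere on
every segment, and
\begin{equation}\label{eq:ftc}
h^l_{\theta+v}-h^l_\theta=\int_0^1J^l_{\theta+sv}\,v\;ds .
\end{equation}

The features are the row vectors $\phi_\theta(x)=J^L_\theta(x)$. The tangent
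kernel is $K(x,x')=\phi(x)\phi(x')^\top$, and $\Theta$ is its limit in
probability as $m\to\infty$. Let $\lambda_0$ and $\lambda_{\max}$ be the
extreme eigenvalues of $\Theta(X,X)$. As in \cite{nrs} we assume
$\lambda_0>0$, and we need no other non-degeneracy of the data. GD on the loss
$\|f_\theta(X)-Y\|^2/(2N)$ with learning rate $\eta$ is
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\alpha\,\phi_{\theta_t}(X)^\top r_t,\qquad
r_t=f_{\theta_t}(X)-Y,\qquad\alpha=\eta/N .
\end{equation}

Fix $\delta\in(0,1)$. We write $A\lesssim B$ if $A\le CB$, where $C$ is a
polynomial in $1/\delta$, $N$, $1/\lambda_0$, $1/\sigma$, $\sigma$, $\|Y\|$,
$1/\rho$ whose degree and coefficients depend only on $L$. The symbol $O(B)$
denotes a term of norm $\lesssim B$, and ``$m$ is large'' means that $m$
exceeds such a polynomial. For the standard normal initialization this is the
condition $m\ge\mathrm{poly}(1/\delta,N,1/\lambda_0,1/\sigma)$ of \cite{nrs},
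where the dependence on the depth, the labels and large $\sigma$ is implicit.

Our main tool is the following lemma, proved in App.~\ref{app:tube}.

\begin{lemma}\label{lem:tube}
Let $1\le R\lesssim1$ be deterministic. For large $m$ there is a deterministic
$0<\eps\lesssim m^{-1/4}$ such that, with probability at least $1-\delta$, all
$\theta,\theta'$ in the tube
\[
T=\big\{\theta_0+\phi(X)^\top c+e:\ \|c\|_1\le R,\ \|e\|\le\eps\big\}
\]
and all inputs $x,x'$ satisfy
\begin{align}
\|\phi_\theta(x)-\phi(x)\|&\le\eps/R,\label{eq:feature}\\
\phi_\theta(x)\phi_{\theta'}(x')^\top&=K(x,x')+O(1/\sqrt m).\label{eq:kernel}
\end{align}
\end{lemma}

\section{Impact of initialization}\label{sec:init}

Let $P_{\mathcal F}=\phi(X)^\top K(X,X)^{-1}\phi(X)$ be the orthogonal
projector onto the span of the training features. Let
$\bar\theta_0=(W^l,\,l\,b^l)_{l\le L}$ be the initialization with each bias
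multiplied by its layer index, so that $\bar\theta_0=\theta_0$ for zero
biases.

\begin{theorem}[{cf.\ \cite[Thm.~1]{nrs}}]\label{thm:main}
Let $0<\eta\le2N/(\lambda_0+\lambda_{\max})$ and let $m$ be large. With
probability at least $1-\delta$, GD converges to parameters $\theta_\infty$
with $f_{\theta_\infty}(X)=Y$, and at the test input $x=x_0$,
\begin{equation}\label{eq:main}
f_{\theta_\infty}(x)=\phi(x)\phi(X)^\top\big(\phi(X)\phi(X)^\top\big)^{-1}Y
+\frac1L\phi(x)(\ii-P_{\mathcal F})\bar\theta_0
+O\Big(\frac1{\sqrt m}\Big).
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:main}. Estimate (\ref{eq:feature}) keeps GD
inside the tube. Estimate (\ref{eq:kernel}) makes the residuals decay
geometrically, and shows that
\begin{equation}\label{eq:Q}
Q(f)=f(x_0)-K(x_0,X)K(X,X)^{-1}f(X)
\end{equation}
changes by only $O(1/\sqrt m)$ during all of training. Comparing its initial
and final values gives (\ref{eq:main}).

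Without biases, the dependence on $\rho$ can be dropped. Indeed, $f_\theta(x)$
and $\phi(x)$ are then positively homogeneous in $x$, so we may take
$\|x_0\|=1$, and the training inputs satisfy
$\lambda_0\le\Theta(x_j,x_j)=L\sigma^{2L}2^{1-L}\|x_j\|^2$.

In \cite{nrs} the formula has $\theta_0$ in place of $\bar\theta_0$. It rests
on the identity $Lf_{\theta_0}=\phi\,\theta_0$, which is proved there for zero
biases. For nonzero biases the correction is necessary.

\begin{example}\label{ex:bias}
Take the standard normal initialization with $L=2$, $d=N=\sigma=1$, $x_1=1$
and $x_0=-1$. Replacing $\bar\theta_0$ by $\theta_0$ changes the right side of
(\ref{eq:main}) by $-\frac12b^L\big(1-K(x_0,x_1)/K(x_1,x_1)\big)$. The
recursion in App.~\ref{app:init} gives $\Theta(x_0,x_1)=1+1/\pi$ and
$\Theta(x_1,x_1)=3$, so this change does not vanish as $m\to\infty$.
\end{example}

The effect on the test error follows as in \cite[Thm.~2]{nrs}. Write $\fint$
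for the first term of (\ref{eq:main}) and $L_{\mathcal T}$ for the loss on a
test set with $N_{\mathcal T}$ inputs $X_{\mathcal T}$. Applying
Thm.~\ref{thm:main} with $\delta/N_{\mathcal T}$ and the triangle inequality
gives
\[
\Big|\sqrt{L_{\mathcal T}(f_{\theta_\infty})}-\kappa_\sigma\Big|
\le\sqrt{L_{\mathcal T}(\fint)}+O\Big(\frac1{\sqrt m}\Big),\qquad
\kappa_\sigma=\frac{\|\phi(X_{\mathcal T})(\ii-P_{\mathcal F})\bar\theta_0\|}
{L\sqrt{2N_{\mathcal T}}} .
\]
Without biases $\phi$ is proportional to $\sigma^L$, so $\fint$ does not
depend on $\sigma$, whereas $\kappa_\sigma=\sigma^L\kappa_1$.

\section{Impact of adaptive optimization}\label{sec:adaptive}

This section is not needed for Thm.~\ref{thm:main}. Adaptive training replaces
(\ref{eq:gd}) by
$\theta_{t+1}=\theta_t-\alpha D_t\phi_{\theta_t}(X)^\top r_t$. Let
$\tilde\theta_t$ be the iterates obtained with the same matrices $D_t$ for the
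linearization $\flin_\theta=f_{\theta_0}+\phi\,(\theta-\theta_0)$.

\begin{theorem}\label{thm:adaptive}
Fix $Z,\mu>0$, and let the constants also depend polynomially on $Z$ and
$1/\mu$. For large $m$, the following holds with probability at least
$1-\delta$. If $D$ is symmetric and
\[
\|D\|\le Z,\qquad\sup_t\|D_t-D\|\le Z/\sqrt m,\qquad
\mu\ii\preceq\phi(X)D\phi(X)^\top\preceq\alpha^{-1}\ii,
\]
then $\sup_t|f_{\theta_t}(x_0)-\flin_{\tilde\theta_t}(x_0)|\lesssim\gamma$,
where
\begin{itemize}
\item[(a)] $\gamma=m^{-1/2}$ if $D$ is fixed in advance and has no entries
linking output-layer parameters to hidden-layer parameters;
\item[(b)] $\gamma=m^{-1/6}$ for arbitrary $D$, which may depend on
$\theta_0$.
\end{itemize}
\end{theorem}

The proof is in App.~\ref{app:adaptive}. For $D_t=\ii$, part (a) is the ReLU
case of the lemma quoted in \cite{nrs}. To obtain the closed form of
\cite[Thm.~3]{nrs}, put $\Pi_0=\ii$,
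\[
\Pi_{s+1}=\big(\ii-\alpha\phi(X)D_s\phi(X)^\top\big)\Pi_s,\qquad
A_{s+1}=D_s\phi(X)^\top\big(\phi(X)D_s\phi(X)^\top\big)^{-1}.
\]
The linearized residual is $\Pi_sr_0$, so
$\tilde\theta_{s+1}-\tilde\theta_s=A_{s+1}(\Pi_{s+1}-\Pi_s)r_0$. Summation by
parts gives, for $t\ge1$,
\[
\tilde\theta_t-\theta_0=\Big[A_t(\ii-\Pi_t)
+\sum_{s=2}^t(A_{s-1}-A_s)(\ii-\Pi_{s-1})\Big]\big(Y-f_{\theta_0}(X)\big).
\]
The error in \cite[Thm.~3]{nrs} is stated as $O(1/\sqrt m)$ with no condition
like the one in (a). If $D$ may depend on $\theta_0$, however, the rate in (b)
is optimal.

\begin{example}\label{ex:adaptive}
In the setting of Example~\ref{ex:bias}, let $Y=0$ and fix a small $\eta>0$.
Put $u_i=h^1_i(x_0)=b^1_i-W^1_i$ and
$I=\{i:|u_i|\le m^{-1/3},\ W^L_i\ge1\}$. Let the direction $p$ raise $b^1_i$
and lower $W^1_i$ by $m^{-1/3}/2$ for each $i\in I$. Then $\EE\|p\|^2\le1$ and
$\phi(x_1)p=0$. Take $D_t=D=BB^\top$ with $B=\ii+p\,\phi(x_1)$. This matrix is
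positive definite, bounded in probability, and satisfies
\[
D\phi(x_1)^\top=\phi(x_1)^\top+K(x_1,x_1)\,p,\qquad
\phi(x_1)D\phi(x_1)^\top=K(x_1,x_1)\to3 .
\]
The direction $\phi(x_1)^\top$ leaves $u$ unchanged. So the first step adds
$s=\tau m^{-1/3}$ to the $u_i$ with $i\in I$, where
$\tau=-\eta f_{\theta_0}(x_1)K(x_1,x_1)$ has a non-degenerate Gaussian limit.
The changes of $u$ and $W^L$ are bounded in probability, and
$\theta_1=\tilde\theta_1$. Up to a term of order $m^{-1/2}$, the linearization
error at $t=1$ is therefore
\[
\frac1{\sqrt m}\sum_{i\in I}W^L_i\big[a(u_i+s)-a(u_i)-a'(u_i)s\big].
\]
All summands are nonnegative by convexity. If $|\tau|\ge2c$ for a fixed
$c\in(0,1)$, each $i\in I$ with $|u_i|\le cm^{-1/3}$ and $\tau u_i<0$ has a
summand of at least $cm^{-1/3}$. With probability tending to one there are of
order $m^{2/3}$ such indices for either sign of $\tau$. The error is then at
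least of order $m^{-1/6}$.
\end{example}

\section{Related work}

Formula (\ref{eq:main}), including its use of homogeneity, is due to
\cite{nrs}, with precursors in \cite{jacot,lee,zhang}. For smooth activations,
\cite{lee} compares the true and the linearized trajectory by a Gr\"onwall
argument, which the textbook \cite{pz} follows. The work \cite{lzb} traces
near-linearity to the small entries of the backpropagated gradient, a fact
that we also use.

For deep ReLU-NNs the closest result is \cite[Thm.~5]{als}. At the radius
reached by GD it bounds the change of the kernel by $m^{-1/6}$, up to
logarithms. Building on that analysis, \cite{arora} identifies the limit of
gradient flow with kernel regression when the initial output is small.
Nonzero initial outputs are treated in \cite{cll}. The recent bound
\cite[Prop.~1]{zhou}, which is uniform over inputs, again has rate $m^{-1/6}$.
We know of no earlier complete proof of the rate $m^{-1/2}$ in the setting of
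Thm.~\ref{thm:main}.

Several of our steps are borrowed. Counting activation changes by Gaussian
anti-concentration comes from the two-layer analyses \cite{ll,du}. Splitting a
perturbation into a part with small entries and a part with small norm appears
in \cite{als}. The induction that couples decay of the residual to
confinement of the parameters is standard \cite{du,lee,cob}.
Lemma~\ref{lem:init} is a form of the known convergence of the kernel at
initialization \cite{jacot,arora}, and we prove it in order to cover biases.
What we add is the tube, the weighted count of activation changes in
Lemma~\ref{lem:kink}, and the self-bounding inequality (\ref{eq:self}).

\section{Discussion}

Restricting attention to the directions that GD uses shortens the proof and
also delivers the stated rate. Example~\ref{ex:adaptive} shows that some
restriction is needed, because a ball of fixed radius contains points with
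linearization error of order $m^{-1/6}$.

Our constants are not polynomial in the depth. The theorem of \cite{nrs} does
not ask for this, whereas \cite{als,zhou} spend much of their effort on it.
Thm.~\ref{thm:adaptive} covers only part of the further results of \cite{nrs}.
It does not treat smooth activations or mini-batches, and it leaves open
whether the rate $m^{-1/2}$ holds for every non-random $D$.

\appendix

\section{Proofs and technical lemmas}\label{app:proofs}

We intersect a bounded number of events of probability at least $1-\delta$.
Dividing $\delta$ by that number gives the stated probabilities.

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

\textbf{Proof.}
By Lemma~\ref{lem:init} below we may assume that
$\|K(X,X)-\Theta(X,X)\|\le\lambda_0/4$, that $\|\phi(x)\|\lesssim1$ for all
inputs, and that $2\sqrt N\|r_0\|/\lambda_0\le R$ for a deterministic
$1\le R\lesssim1$. Let $T$ be the tube of Lemma~\ref{lem:tube}. We show by
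induction that
\[
\theta_t\in T\qquad\text{and}\qquad
\|r_t\|\le(1-\alpha\lambda_0/2)^t\|r_0\| .
\]
This is clear for $t=0$. If it holds up to time $t$, then
$\alpha\sum_{s\le t}\|r_s\|_1\le R$. In
\[
\theta_{t+1}=\theta_0-\phi(X)^\top\alpha\sum_{s\le t}r_s
-\alpha\sum_{s\le t}\big(\phi_{\theta_s}(X)-\phi(X)\big)^\top r_s
\]
the last term has norm at most $\eps$ by (\ref{eq:feature}), so
$\theta_{t+1}\in T$. Since $T$ is convex, (\ref{eq:ftc}) and (\ref{eq:kernel})
give, for every input $x$,
\begin{equation}\label{eq:step}
f_{\theta_{t+1}}(x)-f_{\theta_t}(x)=-\alpha\big(K(x,X)+O(1/\sqrt m)\big)r_t .
\end{equation}
For large $m$ it follows that $r_{t+1}=(\ii-\alpha\Theta(X,X)+\alpha E_t)r_t$
with $\|E_t\|\le\lambda_0/2$. The bound on $\eta$ gives
$\|\ii-\alpha\Theta(X,X)\|=1-\alpha\lambda_0$, which completes the induction.

The steps of GD are thus summable, so $\theta_t$ converges, and
$f_{\theta_\infty}(X)=Y$. When (\ref{eq:step}) is inserted into (\ref{eq:Q}),
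the kernel terms cancel, leaving
$|Q(f_{\theta_{t+1}})-Q(f_{\theta_t})|\lesssim\alpha\|r_t\|/\sqrt m$. Summing
over $t$ yields
\[
f_{\theta_\infty}(x_0)-K(x_0,X)K(X,X)^{-1}Y=Q(f_{\theta_0})+O(1/\sqrt m).
\]
Finally, $S^lh^l=a(h^l)$, so (\ref{eq:rec}) gives $J^l\bar\theta_0=l\,h^l$ by
induction on $l$. Hence $f_{\theta_0}=\phi\,\bar\theta_0/L$ and
$Q(f_{\theta_0})=\phi(x_0)(\ii-P_{\mathcal F})\bar\theta_0/L$. \QED

\subsection{The network at initialization}\label{app:init}

\begin{lemma}\label{lem:init}
For large $m$, with probability at least $1-\delta$, all inputs satisfy
\begin{equation}\label{eq:norms}
\|W^l\|\le3\sqrt m\quad(2\le l\le L),\qquad
1\lesssim\|z^l\|^2+\nu\lesssim1\quad(0\le l<L),
\end{equation}
as well as $\|J^l\|\lesssim1$ for $l\le L$ and $|f_{\theta_0}|\lesssim1$, and
we have $\|K(X,X)-\Theta(X,X)\|\le\lambda_0/4$.
\end{lemma}

\noindent\textbf{Proof.}
A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$
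with probability at least $1-2e^{-t^2/2}$ \cite[Cor.~5.35]{ver}. This bounds
$W^l$.

Write $U\approx u$ if, for every $\tau\in(0,1)$, we have
$\PP(|U-u|>\tau)\le\tau$ once $m$ exceeds a polynomial in $1/\tau$ and our
parameters. Consider inputs $x,x'$, and let primes on $h,z,S,J$ refer to $x'$.
Given the lower layers, the pairs $(h^l_i,h'^l_i)$ are i.i.d.\ centered
Gaussian with covariance $\sigma^2(\langle z^{l-1},z'^{l-1}\rangle+\nu)$. A
centered Gaussian pair $(u,v)$ with standard deviations $s_1,s_2$ and
correlation $\cos\psi$, $\psi\in[0,\pi]$, satisfies \cite{cs}
\[
\EE\,a(u)a(v)=\frac{s_1s_2}{2\pi}\big(\sin\psi+(\pi-\psi)\cos\psi\big),\qquad
\EE\,a'(u)a'(v)=\frac{\pi-\psi}{2\pi}.
\]
For $1\lesssim s_1,s_2\lesssim1$, both are $\frac12$-H\"older functions of the
covariance matrix, with constant $\lesssim1$. Chebyshev's inequality and
induction on $l$, for all pairs of inputs together, give
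\[
\langle z^l,z'^l\rangle\approx p_l,\qquad\tr(S^lS'^l)/m\approx q_l,
\]
with numbers $p_l,q_l$ independent of $m$. For $x=x'$ we have $p_0=\|x\|^2$
and $p_l=\sigma^2(p_{l-1}+\nu)/2$, so $1\lesssim p_l+\nu\lesssim1$. This keeps
the induction in the required range and proves (\ref{eq:norms}). Now
(\ref{eq:rec}) bounds $J^l$, and Chebyshev's inequality bounds $f_{\theta_0}$.

For the kernel, put $G^l=J^l(J'^l)^\top$ and $A=S^lG^lS'^l$. The $i$-th row
$\xi$ of $W^{l+1}$ is independent of $A$, and (\ref{eq:rec}) gives
\[
G^{l+1}_{ii}=\sigma^2\big(\langle z^l,z'^l\rangle+\beta+\xi A\xi^\top/m\big).
\]
Given $A$, the term $\xi A\xi^\top/m$ has mean $\tr(A)/m$ and variance at most
$2\|A\|^2/m$. Define $\Theta_1=\sigma^2(p_0+\beta)$ and
$\Theta_{l+1}=\sigma^2(p_l+\beta+q_l\Theta_l)$, and let $d_l$ be the average
of $|G^l_{ii}-\Theta_l|$ over $i$. We have $d_1=0$ and
$|\tr A-\Theta_l\tr(S^lS'^l)|\le md_l$. So Markov's inequality, applied
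conditionally on the lower layers, gives $d_l\approx0$ by induction. For $l=L$
this says $K(x,x')\approx\Theta_L=\Theta(x,x')$. Take
$\tau\le\min\{\lambda_0/(4N),\delta/N^2\}$ and a union bound over the pairs.
\QED

\subsection{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

Fix an input $x$ and omit it from the notation. Stack the hidden layers
$l=1,\dots,L-1$ into one vector $h_\theta$, one Jacobian $J_\theta$ and one
diagonal matrix $S_\theta$. The matrix $\Delta_\theta=S_\theta-S$ has entries
$0,\pm1$ and marks the neurons whose activation has changed. Stack also the
backpropagated row vectors
\[
g^{L-1}=\frac\sigma{\sqrt m}W^L,\qquad
g^l=\frac\sigma{\sqrt m}\,g^{l+1}S^{l+1}W^{l+1}
\]
into $g$. Give the hidden neuron $i$ the weight
\[
w_i=\max\big\{|g_i|,\ |(J\phi(x_0)^\top)_i|,\ \dots,\
|(J\phi(x_N)^\top)_i|\big\}.
\]
It bounds both the influence of the neuron on the output and its speed along
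each feature direction. We need one deterministic and one probabilistic
estimate.

\begin{lemma}\label{lem:perturb}
On the event of Lemma~\ref{lem:init}, if $\|\theta-\theta_0\|\lesssim1$, then
$\|J_\theta\|\lesssim1$ and, for every direction $v$,
\begin{align}
\|(J_\theta-J)v\|&\lesssim\|\Delta_\theta Jv\|+\|v\|/\sqrt m,
\label{eq:forward}\\
\phi_\theta-\phi&=g\Delta_\theta J_\theta+O(1/\sqrt m).\label{eq:backward}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
On a ball of radius $\lesssim1$ around $\theta_0$ we have
$\|W^l_\theta\|\lesssim\sqrt m$ for $l\ge2$. If $\|J^l_\theta\|\lesssim1$ on
this ball, then (\ref{eq:ftc}) gives $\|z^l_\theta-z^l\|\lesssim1/\sqrt m$,
and (\ref{eq:rec}) gives $\|J^{l+1}_\theta\|\lesssim1$. As $J^1_\theta=J^1$,
these bounds hold in every layer.

Put $E^l=J^l_\theta-J^l$, so that $E^1=0$. Subtracting the two instances of
(\ref{eq:rec}) gives
\[
E^{l+1}=\frac\sigma{\sqrt m}W^{l+1}\big(S^l_\theta J^l_\theta-S^lJ^l\big)
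+O(1/\sqrt m).
\]
Writing the bracket as $S^l_\theta E^l+\Delta^l_\theta J^l$ and iterating
gives (\ref{eq:forward}). Writing it as $S^lE^l+\Delta^l_\theta J^l_\theta$
and iterating gives (\ref{eq:backward}). \QED

\begin{lemma}\label{lem:kink}
Let $M>0$ be deterministic and let $m$ be large. With probability at least
$1-\delta$, every input satisfies
\[
\sum_{i:\ |h_i|\le Mw_i}w_i^2\ \lesssim\ \frac M{\sqrt m},
\]
with a constant that does not depend on $M$.
\end{lemma}

\noindent\textbf{Proof.}
Let $H$ be the event that (\ref{eq:norms}) holds, with the bound on $W^L$ left
out. Both $H$ and $h$ depend only on the hidden layers. The columns of $J$
that belong to the output layer vanish, so
\[
J\phi(x_j)^\top=\frac\sigma{\sqrt m}\,J\,J^{L-1}(x_j)^\top S^{L-1}(x_j)\,
(W^L)^\top .
\]
Thus each of the $N+2$ vectors that define $w$ has the form
$B(W^L)^\top/\sqrt m$, where $B$ depends only on the hidden layers and
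$\|B\|\lesssim1$ on $H$. Given hidden layers in $H$, the entries of these
vectors are centered Gaussians with standard deviation at most some
deterministic $s\lesssim1/\sqrt m$.

Next, given the layers below it, $h_i$ is Gaussian, and its variance is
$\gtrsim1$ whenever those layers are compatible with $H$. Hence
$\PP(H,\,|h_i|\le t)\lesssim t$ for all $t\ge0$.

Let $\zeta\sim\mathcal N(0,1)$ be independent of $\theta_0$. The function
$t\mapsto t^2\,\mathbf 1\{|h_i|\le Mt\}$ is nondecreasing on $[0,\infty)$.
Bounding the maximum by a sum, we get
\[
\EE\big[w_i^2\,\mathbf 1\{H,\,|h_i|\le Mw_i\}\big]
\le(N+2)\,\EE\big[s^2\zeta^2\,\mathbf 1\{H,\,|h_i|\le Ms|\zeta|\}\big]
\lesssim Ms^3 .
\]
Sum over the $(L-1)m$ neurons and the $N+1$ inputs, and apply Markov's
inequality. \QED

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:tube}.}
Put $\eps=Mm^{-1/4}$, with a deterministic $M\ge2R$ to be chosen, and let
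$m\ge M^4$. Work on the events of Lemmas~\ref{lem:init} and~\ref{lem:kink}.
Since $\eps\le1$, the tube lies in a ball of radius $\lesssim1$ around
$\theta_0$, and no constant depends on $M$ until we fix it. Define the finite
number
\[
\omega=\sup_{\theta\in T}\|\Delta_\theta w\|+1/\sqrt m .
\]
By Lemma~\ref{lem:perturb}, all $\theta\in T$ and $0\le j\le N$ satisfy
\begin{equation}\label{eq:omega}
\|(J_\theta-J)\phi(x_j)^\top\|\lesssim\omega,\qquad
\|\phi_\theta-\phi\|\lesssim\omega .
\end{equation}

Let $\theta=\theta_0+\phi(X)^\top c+e\in T$. The segment from $\theta_0$ to
$\theta$ lies in $T$, so (\ref{eq:ftc}) and (\ref{eq:omega}) give
\[
h_\theta-h=J\phi(X)^\top c+u,\qquad\|u\|\lesssim\omega+\eps .
\]
If neuron $i$ has changed its activation, then
$|h_i|\le|(h_\theta-h)_i|\le Rw_i+|u_i|$. So either $|h_i|\le Mw_i$ or
$w_i\le2|u_i|/M$. Lemma~\ref{lem:kink} handles the neurons of the first kind,
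and the bound on $\|u\|$ those of the second. Taking the supremum over
$\theta$ gives
\begin{equation}\label{eq:self}
\omega\ \lesssim\ \sqrt M\,m^{-1/4}+\frac{\omega+\eps}M .
\end{equation}
Once $M$ exceeds twice the constant in (\ref{eq:self}), the term in $\omega$
can be absorbed on the left, and
$\omega\lesssim\sqrt M\,m^{-1/4}=\eps/\sqrt M$. By (\ref{eq:omega}), a
sufficiently large $M\lesssim1$ therefore gives (\ref{eq:feature}). Fix this
$M$, so that $\omega\lesssim\eps\lesssim m^{-1/4}$.

For (\ref{eq:kernel}), let $v=\phi(x')^\top$ for an input $x'$. By
(\ref{eq:omega}),
$\|\Delta_\theta J_\theta v\|\le\|\Delta_\theta w\|+\|(J_\theta-J)v\|
\lesssim\omega$. Since $\Delta_\theta=\Delta_\theta^3$, the Cauchy--Schwarz
inequality and (\ref{eq:backward}) give
\[
|(\phi_\theta-\phi)v|\le\|g\Delta_\theta\|\,\|\Delta_\theta J_\theta v\|
+O(1/\sqrt m)\lesssim\omega^2+1/\sqrt m\lesssim1/\sqrt m .
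\]
This holds for every pair of inputs. So when
$\phi_\theta(x)\phi_{\theta'}(x')^\top$ is expanded around
$\phi(x)\phi(x')^\top$, both linear terms are $O(1/\sqrt m)$. The quadratic
term is at most $\eps^2\lesssim1/\sqrt m$ by (\ref{eq:feature}). \QED

\section{Linearization under adaptive training}\label{app:adaptive}

\textbf{Proof of Thm.~\ref{thm:adaptive}.}
Put $K_D(x,x')=\phi(x)D\phi(x')^\top$. Choose $R$ as in App.~\ref{app:main}
with $\mu$ in place of $\lambda_0$, and define $T$ with $D\phi(X)^\top$ in
place of $\phi(X)^\top$. We first find $\eps$ such that, on $T$ and for all
$t$,
\begin{equation}\label{eq:adaptive}
\begin{split}
\|D_t\phi_\theta(x)^\top-D\phi(x)^\top\|&\le\eps/R,\\
\phi_\theta(x)D_t\phi_{\theta'}(x')^\top&=K_D(x,x')+O(\gamma).
\end{split}
\end{equation}

(a) Replace every direction $\phi(x_j)^\top$ in App.~\ref{app:tube} by
$D\phi(x_j)^\top$. By the assumption on $D$, the vector $JD\phi(x_j)^\top$
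still has the form $B(W^L)^\top/\sqrt m$ used in Lemma~\ref{lem:kink}. So
again $\omega\lesssim\eps/\sqrt M$. The first left side in (\ref{eq:adaptive})
is $\lesssim\omega$, hence at most $\eps/R$ for a suitable $M\lesssim1$. The
last paragraph of App.~\ref{app:tube} and the symmetry of $D$ give the second
estimate with $D$ in place of $D_t$, and $D_t-D=O(1/\sqrt m)$.

(b) Take $\eps=1$ and keep the original weights $w$. On $T$ we have
$\|h_\theta-h\|\lesssim1$. A neuron that has changed its activation satisfies
$|h_i|\le Mw_i$ or $w_i\le|(h_\theta-h)_i|/M$. Lemma~\ref{lem:kink} with
$M=m^{1/6}$ gives $\|\Delta_\theta w\|\lesssim m^{-1/6}$. By
(\ref{eq:backward}), $\|\phi_\theta-\phi\|\lesssim m^{-1/6}$, which implies
(\ref{eq:adaptive}) for large $m$.

Given (\ref{eq:adaptive}) and $\|\ii-\alpha K_D(X,X)\|\le1-\alpha\mu$, the
induction of App.~\ref{app:main} shows that
$\|r_t\|\le(1-\alpha\mu/2)^t\|r_0\|$ and
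\[
f_{\theta_{t+1}}(x)-f_{\theta_t}(x)=-\alpha\big(K_D(x,X)+O(\gamma)\big)r_t .
\]
The linearized model and its residuals $\tilde r_t$ satisfy the same two
relations. Subtracting them gives
\[
\|r_{t+1}-\tilde r_{t+1}\|\le\|r_t-\tilde r_t\|
+O(\gamma)\,\alpha\big(\|r_t\|+\|\tilde r_t\|\big),
\]
so $\sup_t\|r_t-\tilde r_t\|\lesssim\gamma$. For both models the quantity
(\ref{eq:Q}), formed with $K_D$, stays within $O(\gamma)$ of the same initial
value. Their outputs at $x_0$ therefore differ by $O(\gamma)$. \QED

\end{document}
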